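\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}
\title{Global Path Following with a Bounded Turning Rate: Clearance Suffices, Small Curvature Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
No guiding vector field in the plane makes a closed path globally asymptotically stable, because the domain of attraction has the homotopy type of a circle. For a vehicle with constant speed and bounded turning rate, the state includes the heading, and this obstruction disappears for every simple closed path. We ask whether the vehicle can then follow, from every initial state, each smooth simple closed path whose curvature is strictly within its turning limit. We first prove that it can, by a smooth static feedback respecting the limit, whenever the inner parallel curve at the distance of one turning radius is simple. This covers every path, convex or not, whose reach exceeds the turning radius. We then prove that the answer is negative in general. There are simple closed paths of arbitrarily small curvature for which global convergence fails under every continuous guidance law, including time-varying and dynamic laws, that keeps the vehicle on the path once it is there with the correct heading. For the same paths, every continuous static feedback that respects the limit and has the path as a trajectory has exponentially many other periodic trajectories. If the feedback is locally Lipschitz, the closed loop has positive topological entropy. The obstruction is caused by narrow passages between distant parts of the path and cannot be detected by its isotopy class.
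\end{abstract}

\section{Introduction}
Path following requires a vehicle to approach a prescribed curve and travel along it, with no timetable attached. Guiding vector fields are a standard tool for this task \cite{goncalves,kapitanyuk}. For closed paths, their performance is limited by topology. Yao, Lin, Anderson and Cao \cite{source} showed that the domain of attraction of an asymptotically stable closed path is homotopy equivalent to a circle. It is therefore never the whole of $\R^n$. They proposed comparing the homotopy types of the path and the state space as a general test for global convergence, and conjectured that obstacles also force non-path-converging trajectories.

The vehicles guided by such fields are rarely single integrators. The basic planar model of a fixed-wing aircraft is the \emph{Dubins vehicle} \cite{dubins57}, which moves forward at constant speed and has a minimum turning radius. Its state space $\R^2\times\Sone$ is itself homotopy equivalent to a circle, and the heading makes exactly one turn along a simple closed path. Every such path thus passes the test of \cite{source}. This leads to the question studied here: \emph{can a Dubins vehicle be guided continuously, from every initial state, onto any simple closed path whose curvature is within its turning limit?}

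Existing designs answer parts of this question. Controllers written in path coordinates work near the path \cite{samson,xue}. El-Hawwary and Maggiore obtained smooth global controllers for a unicycle following a circle \cite{elh08} or a strictly convex closed curve \cite{elh11}. Curvature-constrained vector fields give almost global convergence to a target configuration \cite{xiaoFT}. For general paths, global convergence is obtained by adding a virtual coordinate or a virtual target \cite{yaoSF,xiaoPPS,laghrouche}. These last methods give up \emph{path invariance} in the physical state: a vehicle that is on the path with the correct heading may leave it in order to meet its target. On the negative side, the homotopy condition of \cite{kvalheim}, which generalizes Brockett's condition, gives no information about periodic orbits, as its author points out.

\subsection{Contributions}
The first contribution is a positive answer under a clearance condition (Theorem~\ref{thm_pos}). Suppose that the curvature of a smooth simple closed path is strictly within the limit, and that its inner parallel curve at one turning radius has no self-intersection. Then a smooth static feedback within the limit makes the path globally asymptotically stable. No convexity, virtual coordinate or further actuator margin is needed. In particular, it is enough that the reach of the path exceed the turning radius, and this constant is optimal (Corollary~\ref{cor_reach}). The main step is to fill the state space with closed admissible trajectories, one of which is the desired path. We obtain them as wavefronts in a suitable metric. The use of a concave propagation speed is akin to the convexity of quasihyperbolic balls in convex domains \cite{martio}. The final step is the damping method of Jurdjevic and Quinn \cite{jq}, in the spirit of \cite{elh08}.

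The second contribution is a negative answer in general (Theorem~\ref{thm_neg}). For every $\varepsilon>0$, there is a simple closed path that needs less than the fraction $\varepsilon$ of the available turning rate, and to which no path-invariant continuous guidance law converges globally. Dependence on time and controller memory are allowed. There are no obstacles: arcs of the path itself act as walls, and gaps between them are too narrow for the vehicle to turn around in. The proof uses Wa\.zewski's method \cite{conley}, which was applied to stabilization problems in \cite{source,polekhin}. That a curvature bound can create topology of its own goes back to Dubins \cite{dubins61}; see also \cite{saldanha}.

The third contribution describes what happens instead of convergence (Theorem~\ref{thm_chaos}). For these paths, every continuous static feedback within the limit that has the path as a trajectory has at least $2^k/k$ other periodic trajectories of period $O(k)$. If it is locally Lipschitz, the topological entropy is bounded below by a positive number independent of the feedback. The proof rests on an existence theorem for closed trajectories between two barriers (Proposition~\ref{prop_barrier}). It uses Perron's method for viscosity solutions \cite{cil}, and is a planar relative of the barrier theorems for marginally trapped surfaces surveyed in \cite{aem}. In the variational setting of geodesic flows, Denvir and MacKay \cite{denvir} used a closed orbit as a barrier to force entropy.

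\subsection{Paper structure}
Section~\ref{sec_problem} formulates the problem. Section~\ref{sec_pos} constructs the globally stabilizing feedback. Section~\ref{sec_barrier} proves the barrier theorem. Section~\ref{sec_neg} constructs the paths of small curvature and proves the two impossibility results.

\subsection{Preliminaries on curves and surfaces}
Smooth means $C^\infty$. Curves are oriented, and curvature is positive for left turns. The \emph{lift} of a regular plane curve is the curve of pairs (point, tangent angle) in $\R^2\times\Sone$. The \emph{reach} of a closed set is the supremum of the numbers $d$ such that every point at distance less than $d$ has a unique nearest point in the set. A function on a Riemannian surface is \emph{strictly convex} (\emph{concave}) if its Hessian is positive (negative) definite. Besides LaSalle's principle and Barbalat's lemma \cite{khalil}, we use the following facts.

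\begin{itemize}
\item[F1.] On a complete simply connected surface without conjugate points, every exponential map is a diffeomorphism. If the curvature is nonpositive, the squared distance from a point is smooth and strictly convex \cite{petersen}.
\item[F2.] Let $E$ be a connected open subset of the sphere with connected complement. A \emph{crosscut} is a simple arc lying in $E$ except for its two distinct endpoints, which lie on $\partial E$. A crosscut divides $E$ into exactly two components, one on each of its sides \cite{newman}.
\item[F3.] Two orientation-preserving smooth embeddings of a finite disjoint union of discs or squares into $\R^2$ differ by an orientation-preserving diffeomorphism of $\R^2$ \cite[Ch.~8]{hirsch}.
\item[F4.] A set that disconnects a connected $3$-manifold has topological dimension at least two \cite[Ch.~IV]{hw}.
\end{itemize}

\section{Path following with a bounded turning rate}\label{sec_problem}
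\subsection{Vehicle model}
Choose units in which the speed and the minimum turning radius equal one. Put $T(\theta)=(\cos\theta,\sin\theta)$ and $N(\theta)=(-\sin\theta,\cos\theta)$. The vehicle has the state $\xi=(p,\theta)\in\set{M}:=\R^2\times\Sone$ and obeys
\begin{equation}\label{eq_model}
\dot p=T(\theta),\qquad \dot\theta=u,\qquad |u|\le1 .
\end{equation}
It is often convenient to follow the \emph{offset point}
\begin{equation}\label{eq_offset}
q=p+rN(\theta),\qquad 0<r\le1,
\end{equation}
which is carried on the left of the vehicle. The pairs $(q,\theta)$ are global coordinates on $\set{M}$.

\begin{lemma}[Offset point]\label{lem_offset}
Along a solution of \eqref{eq_model} with $ru<1$, the point $q$ moves with speed $1-ru$ on a curve with tangent angle $\theta$ and curvature $u/(1-ru)$. For $r=1$, every smooth regular curve with curvature greater than $-1/2$ arises in this way from a solution with $|u|<1$.
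\end{lemma}
\begin{proof}
We have $\dot q=(1-ru)T(\theta)$. Conversely, if $q$ has unit speed and curvature $\kappa>-1/2$, then $p=q-N(\theta)$ has velocity $(1+\kappa)T(\theta)$ and curvature $\kappa/(1+\kappa)\in(-1,1)$.
\end{proof}

\subsection{Standing assumption and guidance laws}
\begin{assump}\label{ass}
The desired path $\set{P}\subseteq\R^2$ is a smooth simple closed curve whose curvature satisfies $|\kappa|<1$.
\end{assump}
After a reflection, we may suppose that $\set{P}$ is oriented counterclockwise. Its lift is denoted by $\Gamma\subseteq\set{M}$. The offset curve \eqref{eq_offset} of $\set{P}$ with $r=1$ is its \emph{inner parallel curve}.

\begin{defn}
An \emph{admissible feedback} is a continuous function $u:\set{M}\to[-1,1]$ with $u=\kappa$ on $\Gamma$.
\end{defn}
Thus an admissible feedback respects the limit and has the path as one of its trajectories. The next notion covers more general controllers.

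\begin{defn}
A \emph{continuous guidance law} is a continuous map $\Psi:[0,\infty)\times\set{M}\to\set{M}$ such that $\Psi(0,\xi)=\xi$ and each $\Psi(\cdot,\xi)$ solves \eqref{eq_model} for some measurable control. It is \emph{path invariant} if $\Psi(t_0,\xi)\in\Gamma$ implies $\Psi(t,\xi)\in\Gamma$ for all $t\ge t_0$.
\end{defn}
The flow of a locally Lipschitz admissible feedback is a path-invariant continuous guidance law. No semigroup property is required of $\Psi$. Hence time-varying, delayed and dynamic controllers also define continuous guidance laws, provided that their trajectories exist for all positive time and depend continuously on the initial state of the vehicle.

\section{Global convergence under a clearance condition}\label{sec_pos}
In this section the inner parallel curve of $\set{P}$ is assumed to be simple. It has turning number one, so it is the counterclockwise boundary of a domain $\Omega$. By Lemma~\ref{lem_offset}, we can fix $k\in(0,1/2)$ such that $\partial\Omega$ has curvature greater than $-k$. We shall include $\partial\Omega$ in a family of closed curves of curvature greater than $-1/2$, with exactly one curve through each point in each direction.

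\subsection{Wavefronts with a lower curvature bound}
For a conformal metric $g=e^{2\psi}|dq|^2$, the Gaussian curvature $K_g$ and the geodesic curvature $\lambda$ of a curve with Euclidean curvature $\kappa$ are
\begin{equation}\label{eq_conformal}
K_g=-e^{-2\psi}\Delta\psi,\qquad \lambda=e^{-\psi}(\kappa-N\cdot\nabla\psi).
\end{equation}

\begin{lemma}[Auxiliary metric]\label{lem_metric}
There are a smooth conformal metric $g$ and a smooth function $w$ on $\overline\Omega$ such that:
\begin{itemize}
\item[(i)] $K_g\le0$, and every curve with $\lambda>0$ has $\kappa>-k$;
\item[(ii)] $w$ is strictly $g$-concave, $w>0$ in $\Omega$, and $w=0$, $dw\ne0$ on $\partial\Omega$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s$ be the signed Euclidean distance to $\partial\Omega$, positive outside. Choose $\eta\in(0,1]$ such that $\{|s|\le\eta\}$ is a tubular neighborhood on which $\Delta s>-1$. Put $f=0$ on $(-\infty,-\eta]$ and
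\[
f(t)=k\exp\Big(\frac1{\eta-t}-\frac1{\eta+t}\Big),\qquad |t|<\eta .
\]
Then $f$ is smooth, $f(0)=k$ and $f'\ge f\ge0$. On the topological disc $\{s<\eta\}$, define $\psi=\int_{-\eta}^{s}f$ and $g=e^{2\psi}|dq|^2$. Where $s>-\eta$ we have $\Delta\psi=f'(s)+f(s)\Delta s\ge0$, and elsewhere $\psi=0$. Hence $K_g\le0$. Also $|\nabla\psi|\le k$ on $\overline\Omega$, so (i) follows from \eqref{eq_conformal}.

The integral of $e^\psi$ with respect to $s$ diverges at $s=\eta$, so $g$ is complete. By F1 there is a smooth strictly $g$-convex function $D$ on $\overline\Omega$. The curve $\partial\Omega$ has $\lambda=e^{-\psi}(\kappa+k)>0$. Thus $\Hess_g s$ is positive on its tangent lines. For large $A$ and small $c>0$, the function $\sigma=e^{As}-1$ is therefore strictly $g$-convex on the collar $\{-2c\le\sigma\le0\}$.

Take $c'>0$ so small that $\sigma'=c'D-c$ has values in $(-3c/2,-c/2)$. Let $\mu$ be a smooth convex function with $\mu(t)=|t|$ for $|t|\ge c/4$. Define
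\[
-w=\tfrac12\big(\sigma+\sigma'+\mu(\sigma-\sigma')\big)
\]
on the collar, and $-w=\sigma'$ on the rest of $\Omega$. The definitions agree near the inner edge of the collar, and $-w=\sigma$ near $\partial\Omega$. On the collar, the Hessian of $-w$ is a convex combination of those of $\sigma$ and $\sigma'$ plus a nonnegative term. So $w$ is strictly concave. It has no interior minimum, and hence is positive in $\Omega$.
\end{proof}

Let $\hat g=g/w^2$ on $\Omega$, and let $o$ be a maximum point of $w$. Geodesic circles are oriented counterclockwise.

\begin{lemma}[Wavefronts]\label{lem_fronts}
The metric $\hat g$ is complete and has no conjugate points. All its geodesic circles have Euclidean curvature greater than $-k$. For large $R$, the circle of radius $R$ about $o$ is the normal graph over $\partial\Omega$ of a function $h_R$, and $h_R\to0$ in $C^2$ as $R\to\infty$.
\end{lemma}
\begin{proof}
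\textbf{Step 1 (evolution equations):} Lengths and covariant derivatives in this proof refer to $g$. Write the velocity of a $\hat g$-geodesic parametrized by $\hat g$-arclength as $w\nu$, with $|\nu|=1$. Let $\tau$ be $\nu$ rotated by $\pi/2$, and put
\[
m=dw(\nu),\quad n=dw(\tau),\quad H=\Hess w(\tau,\tau)<0 .
\]
The geodesic equations are $\dot q=w\nu$ and $\nabla_t\nu=-n\tau$. They give
\begin{equation}\label{eq_mn}
\begin{aligned}
\dot w&=mw,\\
\dot m&=w\Hess w(\nu,\nu)-n^2,\\
\dot n&=mn+w\Hess w(\nu,\tau).
\end{aligned}
\end{equation}
Since $m$ is bounded, $w$ cannot vanish in finite time. Thus $\hat g$ is complete.

By the Gauss lemma, the circles about a point move with outward normal speed $w$ and have unit tangent $\tau$. The second derivative of $w$ with respect to arclength along such a circle is $H-m\lambda$. The first variation formulas for its length element $\ell$ and its $g$-curvature $\lambda$ therefore read
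\begin{equation}\label{eq_riccati}
\dot\ell=\lambda w\ell,\qquad \dot\lambda=-H+m\lambda-(\lambda^2+K_g)w .
\end{equation}

\textbf{Step 2 (convexity):} For small $t>0$, both $\ell$ and $\lambda$ are positive. At $\lambda=0$ we would have $\dot\lambda=-H-K_gw>0$. Hence $\lambda$ stays positive as long as $\ell>0$. But then $\ell$ increases, so it never vanishes. There are thus no conjugate points, and Lemma~\ref{lem_metric}(i) gives the curvature bound.

\textbf{Step 3 (convergence):} Consider the geodesics issuing from $o$. All estimates below are uniform in the initial direction. We have $m(0)=0$ and $\dot m<0$, so $m\le-m_0<0$ for $t\ge1$. By \eqref{eq_mn}, $w\to0$ and then $n\to0$. Consequently $(q,\nu)$ approaches the set of outward unit normals of $\partial\Omega$.

By \eqref{eq_riccati}, $\dot\lambda\le\mathrm{const}-m_0\lambda$ for $t\ge1$, so $\lambda$ is bounded there. The velocity of $(q,\nu)$ is $O(w+|n|)$, and therefore
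\[
\frac{d}{dt}\Big(\lambda-\frac Hm\Big)=m\Big(\lambda-\frac Hm\Big)+O(w+|n|).
\]
It follows that $\lambda-H/m\to0$. At an outward normal of $\partial\Omega$, the quotient $H/m$ is the $g$-curvature of $\partial\Omega$, because $w$ is constant on that curve. So the position, direction and curvature of the large circles approach those of $\partial\Omega$. Their nearest-point projections onto $\partial\Omega$ are coverings, of degree one because the circles have turning number one. This proves the last assertion.
\end{proof}

\subsection{Construction of the feedback}
\begin{lemma}[Closed trajectories filling $\set{M}$]\label{lem_fibration}
There are a smooth function $u_0:\set{M}\to(-1,1)$ and a smooth proper submersion $e:\set{M}\to\R^2$ such that $e^{-1}(0)=\Gamma$ and $e$ is constant along the trajectories of $\chi_0=(T(\theta),u_0)$.
\end{lemma}
\begin{proof}
\textbf{Step 1 (make $\partial\Omega$ a circle):} Use tubular coordinates $(z,s)$, $z\in\partial\Omega$, and a fixed cutoff function $\beta_0$ equal to one near $s=0$. The maps $F_R(z,s)=(z,s-\beta_0(s)h_R(z))$, extended by the identity, tend to the identity in $C^2$. For large $R$, the map $F_R$ is a diffeomorphism of $\R^2$ that sends the circle of radius $R$ about $o$ onto $\partial\Omega$. It changes the curvature $\kappa$ of any curve into $A\kappa+B$, where $A$ and $B$ depend only on the point and the direction, and $A\to1$, $B\to0$ uniformly. Fix $R$ so large that $\kappa>-k$ implies $A\kappa+B>-1/2$.

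\textbf{Step 2 (assign a circle to every point):} Let $g'$ be a conformal metric on $\R^2$ that equals $\hat g$ on the $\hat g$-ball of radius $5R$ about $o$ and is Euclidean outside a compact set. For small $\delta\in(0,R)$, all $g'$-circles of radius $\delta$ are regular and have positive Euclidean curvature. By F1, a cutoff of the distance from $o$ gives a smooth function $\varrho:\R^2\to[\delta,R]$ with $\varrho(o)=R$ and $|d\varrho|_{g'}\le1/2$, and with $\varrho=\delta$ outside the ball of radius $3R$.

Let $C_z$ be the $g'$-circle with center $z$ and radius $\varrho(z)$. Each $C_z$ is a $\hat g$-circle or has radius $\delta$. So $F_R(C_z)$ is a regular curve with curvature greater than $-1/2$, and $F_R(C_o)=\partial\Omega$.

\textbf{Step 3 (the lifts form a fibration):} Identify the unit tangent bundle of $g'$ with $\R^2\times\Sone$, regard $\varrho$ as a function on it, and let $G^t$ be the geodesic flow. The map $\zeta\mapsto G^{\varrho(\zeta)}(\zeta)$ is a diffeomorphism. Indeed, finding a preimage of $\zeta'$ amounts to solving $t=\varrho(G^{-t}(\zeta'))$. The right-hand side has $t$-derivative at most $1/2$ in absolute value, so the solution exists, is unique and depends smoothly on $\zeta'$.

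This diffeomorphism sends $\{z\}\times\Sone$ to the outward normals of $C_z$. Compose it with the rotation of directions by $\pi/2$, then with the map induced by $F_R$ on points and directions, and then with $(q,\theta)\mapsto(q-N(\theta),\theta)$. The result is a diffeomorphism $\Phi:\R^2\times\Sone\to\set{M}$. By Lemma~\ref{lem_offset}, each $\Phi(\{z\}\times\Sone)$ is the lift of a regular closed curve with curvature in $(-1,1)$, and $\Phi(\{o\}\times\Sone)=\Gamma$. Let $u_0$ be this curvature, and put $e(\Phi(z,\vartheta))=z-o$.
\end{proof}

\begin{theorem}[Global convergence]\label{thm_pos}
Suppose that $\set{P}$ satisfies Assumption~\ref{ass} and that its inner parallel curve is simple. Then there is a smooth admissible feedback with $|u|<1$ for which $\Gamma$ is globally asymptotically stable and locally exponentially stable in $\set{M}$.
\end{theorem}
\begin{proof}
Take $u_0$ and $e$ from Lemma~\ref{lem_fibration}, put $V=\|e\|^2/2$, and define
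\begin{equation}\label{eq_law}
u=u_0-\tfrac12(1-u_0^2)\tanh(\partial_\theta V).
\end{equation}
Then $|u|\le|u_0|+(1-u_0^2)/2<1$, and $u=u_0=\kappa$ on $\Gamma$. Since $\chi_0V=0$,
\[
\dot V=-\tfrac12(1-u_0^2)\,\partial_\theta V\,\tanh(\partial_\theta V)\le0 .
\]
The function $V$ is proper and vanishes exactly on $\Gamma$. So all forward trajectories are bounded and $\Gamma$ is stable.

Put $b=\partial_\theta e$. Differentiating $\chi_0e=0$ with respect to $\theta$ gives
\[
\chi_0b=-(N\cdot\nabla_p)e-(\partial_\theta u_0)\,b .
\]
The fields $\chi_0$, $\partial_\theta$ and $(N,0)$ form a frame, and the kernel of $de$ is spanned by $\chi_0$. Hence $b$ and $\chi_0b$ are linearly independent everywhere.

A trajectory on which $\dot V\equiv0$ satisfies $b^\top e\equiv0$, and so is a trajectory of $\chi_0$. Differentiation yields $(\chi_0b)^\top e\equiv0$, whence $e\equiv0$. By LaSalle's principle, every trajectory converges to $\Gamma$.

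The transverse linearization along $\Gamma$ is the periodic system $\dot e=-\frac12(1-u_0^2)\,bb^\top e$. By the same independence, the norm of every nonzero solution decreases strictly over one period. The Floquet multipliers thus lie in the open unit disc.
\end{proof}

\begin{coroll}[Reach criterion]\label{cor_reach}
The conclusion of Theorem~\ref{thm_pos} holds for every smooth simple closed path of reach greater than one. The constant one cannot be decreased.
\end{coroll}
\begin{proof}
Such a path has $|\kappa|<1$, and its normal segments of length one are disjoint. A circle of radius less than one is not a trajectory of \eqref{eq_model}.
\end{proof}

\begin{remark}
In the terminology of \cite{source}, the two components of $e$ are surface functions for $\Gamma$, and $\chi_0$ is a nonzero multiple of their propagation term. Lemma~\ref{lem_fibration} says that the surface functions can be chosen so that this term never vanishes and can be executed by the vehicle. The second term of \eqref{eq_law} is the steering component of the convergence term, saturated. Theorem~\ref{thm_pos} requires no clearance on the outer side of the path.
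\end{remark}

\begin{example}[Circle]
For the circle of radius $R>1$ about the origin, one may take $u_0=1/R$ and $e=p+RN(\theta)$. Then \eqref{eq_law} becomes $u=R^{-1}+\frac12(1-R^{-2})\tanh(R\,p\cdot T(\theta))$, a law of the passivity-based kind introduced in \cite{elh08}.
\end{example}

\section{Closed trajectories between barriers}\label{sec_barrier}
We now prepare the negative results. The classical method of upper and lower solutions applies to curves that are graphs. The regions considered below can be so wide that the vehicle can make loops in them, so we need a version that does not assume a graph representation.

Let $\Sigma$ be an oriented flat surface diffeomorphic to an open annulus. In our application it is a finite cover of a planar annulus.

\begin{defn}
A \emph{corridor} is a compact annulus $\set{S}\subseteq\Sigma$ bounded by two disjoint, noncontractible, piecewise smooth simple closed curves $a$ and $b$, with interior angles in $(0,\pi)$ at all corners. These \emph{walls} are oriented so that $\set{S}$ lies to the right of $a$ and to the left of $b$.
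\end{defn}

Let $\set{A}$ be the closed part of $\Sigma$ to the left of $a$, and $\set{B}$ the closed part to the right of $b$. Call $\rho\in(0,1/4]$ a \emph{scale} of $\set{S}$ if
\begin{itemize}
\item every point of $\set{S}$ is the center of an embedded closed Euclidean disc of radius $5\rho$ in $\Sigma$;
\item there is a connected set $\set{C}$ such that the closed discs of radius $\rho$ centered on $\set{C}$ lie in $\set{A}$ and cover $a$.
\end{itemize}
Every small $\rho$ is a scale. For $\set{C}$ one takes the left parallel curve of $a$, completed by circular arcs about the corners.

\begin{prop}[Barrier theorem]\label{prop_barrier}
Let $v$ be a continuous function on the unit tangent bundle of $\Sigma$ with $|v|\le2$. Suppose that, along their smooth pieces, the curvature of $a$ is at most $v$ and that of $b$ is at least $v$. Then $\set{S}$ contains a closed $C^2$ curve, homotopic to $a$, whose curvature equals $v$. Its length is at most $2|\set{S}_\rho|/\rho$, where $\rho$ is any given scale and $|\set{S}_\rho|$ is the area of the $\rho$-neighborhood of $\set{S}$.
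\end{prop}
\begin{proof}
It suffices to treat the case where $|v|\le3$ and the inequality on $a$ is strict. Indeed, we can add to $v$ a small multiple of a bounded continuous function equal to $1$ on $a$ and to $0$ on $b$. The resulting curves have bounded length and curvature. By the Arzel\`a--Ascoli theorem, a subsequence converges to the required curve as the multiple tends to zero.

\textbf{Step 1 (a maximal set):} Say that a closed set $K\subseteq\Sigma$ has property (B) if the following holds. Whenever a $C^2$ function $\varphi$, restricted to $K$, has a local maximum at $z\in K$ with $d\varphi(z)\ne0$, the level curve through $z$ has curvature at least $v$ at $z$. Here the level curve is oriented with the larger values of $\varphi$ on its left. The condition is vacuous at interior points. If a set with property (B) is enlarged, the condition remains true at its old points.

The set $\set{B}$ has property (B). At smooth points of $b$ this is the hypothesis. At a corner, $\set{B}$ has an angle greater than $\pi$, so no such $\varphi$ exists.

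Consider all closed connected sets with property (B) that lie between $\set{B}$ and $\set{B}\cup\set{S}$, and let $K$ be the closure of their union. Then $K$ is again such a set. To verify (B), make the maximum at $z$ strict by subtracting $|\cdot-z|^4$ from $\varphi$. Members of the family that come close to $z$ then carry local maxima converging to $z$, and the inequality passes to the limit. Thus $K$ is the largest member of the family.

The set $K$ does not meet $a$. At a smooth common point, $a$ would itself be a level curve violating (B). At a corner, $K$ lies locally in a sector of angle less than $\pi$, so there would be test curves of arbitrarily negative curvature. Hence $E:=\Sigma\setminus K$ contains $\set{A}$. It is connected, since any other component could be added to $K$. After the two ends of $\Sigma$ are filled in by points, F2 applies to $E$.

A \emph{contact} is a point $z\in K$ with a direction $\theta$ such that some open disc $D\subseteq E$ is tangent to $\theta$ at $z$ and lies on its left.

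\textbf{Step 2 (regularity at a contact):} Choose Euclidean coordinates with $z=0$, with $\theta$ along the $x$-axis, and with $D$ above that axis. For small $\eta\le1/80$, the rectangle $|x|\le2\eta$, $|y|\le10\eta$ misses $\set{A}$. Let $f(x)$ be the largest $y$ such that $(x,y)$ lies in $K$ and in the rectangle, or $-\infty$ if there is none. Then $\tilde f=f+20x^2$ is upper semicontinuous. Because $D\subseteq E$, we have $\tilde f(0)=0$, and $\tilde f\le\eta/5$ if $\eta$ is small.

In the rectangle, the level curves of $y+20x^2\pm x$ have curvature at most $-40/5^{3/2}<-3$. By (B), neither $\tilde f-x$ nor $\tilde f+x$ has an interior local maximum at a point where $f>-10\eta$.

For $x_1<0$, the maximum of $\tilde f-x$ on $[x_1,2\eta]$ is nonnegative. It is thus attained where $f>-10\eta$, and not at $2\eta$. So it is attained at $x_1$. Together with the symmetric argument, this gives $\tilde f(x)\ge-|x|$, and in particular $f>-10\eta$ throughout.

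Now let $-\eta/2\le x_1<x_2\le\eta/2$. Then $\tilde f(x_2)-x_2\ge-\eta>\tilde f(2\eta)-2\eta$, so the maximum on $[x_1,2\eta]$ is again attained at $x_1$. Hence $\tilde f(x_2)-\tilde f(x_1)\le x_2-x_1$. By symmetry, $\tilde f$ and $f$ are Lipschitz on $|x|\le\eta/2$.

Write the equation ``curvature equals $v$'' for graphs as $y''=\Theta(x,y,y')$. If a $C^2$ function $\phi$ touches $f$ from above at a point with $|x_0|<\eta/2$, then (B) gives $\phi''\ge\Theta$ there. If $\phi$ touches $f$ from below, then $\phi''\le\Theta$ there. Otherwise, for small $\epsilon>0$, the function $\phi_\epsilon=\phi-(x-x_0)^4+\epsilon$ would exceed $f$ at $x_0$, and only in a small neighborhood of $x_0$ on which $\phi_\epsilon''>\Theta$. Adding the region $f\le y\le\phi_\epsilon$ to $K$ would preserve (B) and connectedness, contrary to maximality.

The slopes of touching functions are bounded. These two inequalities therefore show that $f+Cx^2$ is convex and $f-Cx^2$ is concave for some $C$, so $f$ is $C^1$. They then show that $f$ minus a second primitive of $\Theta(x,f,f')$ is both convex and concave. Thus $f$ is a $C^2$ solution. Near $z$, its graph lies in $K$ and the points above the graph lie in $E$.

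\textbf{Step 3 (every contact admits a disc of radius $\rho$):} Suppose that the largest disc $D\subseteq E$ at a contact $z$ has radius $\rho'<\rho$, and let $d$ be its center. Circles of radius at most $\rho$ have curvature at least $4$. By Step 2, there is a fixed neighborhood of $z$ in which the closures of $D$ and of the slightly larger tangent discs meet $K$ only at $z$. By the maximality of $D$, there is a second point $z'\in K\cap\partial D$.

The chord from $z$ to $z'$ divides $E$ into two components $E_1$ and $E_2$. Its points are within $\rho'$ of $K$, so it misses the connected set $\set{C}$. Say $\set{C}\subseteq E_1$.

We claim that every point $z''\in a\cap\partial D$ lies in $E_1$. Choose $c\in\set{C}$ whose closed $\rho$-disc contains $z''$, and consider the affine function
\[
L(\zeta)=\big(|\zeta-c|^2-\rho^2\big)-\big(|\zeta-d|^2-\rho'^2\big).
\]
We have $L(c)<0$ and $L(z'')\le0$. Since $z,z'\notin\set{A}$, we also have $L(z),L(z')>0$. So the segment from $c$ to $z''$, which lies in $\set{A}\subseteq E$, misses the chord. This proves the claim.

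Let $\alpha$ be the component of $\partial D\setminus K$ that starts at $z$ and lies in $E_2$. It is a crosscut of $E$. By the claim it misses $a$, and hence it misses $\set{A}$. The connected set $D\cup E_1\cup\set{A}$ therefore lies in one component $E'$ of $E\setminus\alpha$.

The set $\Sigma\setminus E'$ is closed, connected, contained in $\set{B}\cup\set{S}$ and strictly larger than $K$. Its boundary points outside $K$ lie on $\alpha$. Near them it coincides with the complement of $D$, so test curves there have curvature at least $1/\rho'>3$. It thus has property (B), which contradicts the maximality of $K$.

\textbf{Step 4 (extract a closed curve):} By Step 3, the set $\Lambda$ of contacts is compact. Near a contact, it coincides with the lift of the graph found in Step 2. Indeed, the points of that lift are contacts, and the $\rho$-disc of a nearby contact located below the graph would meet the graph. Hence $\Lambda$ consists of the lifts of finitely many closed $C^2$ curves in $\set{S}$ with curvature $v$.

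For $(z,\theta)\in\Lambda$ and $0<t<\rho$, the point $z+tN(\theta)$ has $z$ as its unique nearest point in $K$. These points therefore parametrize $\{0<\dist(\cdot,K)<\rho\}$ bijectively, with Jacobian at least $1-3t$. Since $\int_0^\rho(1-3t)\,dt\ge\rho/2$, the total length of the curves is at most $2|\set{S}_\rho|/\rho$.

Their parallel curves at $t=\rho/2$ are disjoint and simple. They form the oriented boundary of $\{\dist(\cdot,K)\ge\rho/2\}$, a region that contains a neighborhood of the left end of $\Sigma$ and misses $\set{B}$. So their homology classes add up to $[a]$. A simple closed curve in an annulus has class $0$ or $\pm[a]$. At least one of the curves thus has class $[a]$.
\end{proof}

\section{Non-path-converging trajectories for paths of small curvature}\label{sec_neg}
\subsection{Construction of the path}
We build corridors whose walls consist of two kinds of arcs. \emph{Roads} will be trajectories of the offset point, in both directions, under every admissible feedback. \emph{Gates} will be too tightly curved for that point to follow.

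In the cylinder $\set{Z}=(\R/8\mathbb{Z})\times(-3,3)$, define the roads
\[
\begin{aligned}
R_1&:\ y=-1, && |x|\le15/4,\\
R_2&:\ y=x^2-\tfrac12, && |x|\le3/2,\\
R_3&:\ y=\tfrac12+2(x-4)^2, && |x-4|\le3/4 .
\end{aligned}
\]
The gate $G_i$ is the mirror image of $R_i$ under $y\mapsto-y$. The roads are pairwise disjoint, and so are the gates. Roads and gates meet transversally and only at interior points (see Fig.~\ref{fig}).

\begin{figure}[tb]
\centering
\begin{tikzpicture}[scale=0.75]
\foreach \sg/\sh/\lb in {1/0/+,-1/-4/-}{
\begin{scope}[yshift=\sh cm]
\fill[gray!25,yscale=\sg] (-2,-1)
 -- plot[domain=-1.2247:1.2247] (\x,{0.5-(\x)*(\x)})
 -- plot[domain=3.5:4.5] (\x,{-0.5-2*(\x-4)*(\x-4)})
 -- (6,-1) -- (6,1)
 -- plot[domain=4.5:3.5] (\x,{0.5+2*(\x-4)*(\x-4)})
 -- (-2,1) -- cycle;
\foreach \mm/\st in {1/solid,-1/dashed}{
\draw[thick,\st,yscale=\mm] (-2,-1)--(3.75,-1) (4.25,-1)--(6,-1);
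\draw[thick,\st,yscale=\mm] plot[domain=-1.5:1.5] (\x,{(\x)*(\x)-0.5});
\draw[thick,\st,yscale=\mm] plot[domain=3.25:4.75] (\x,{0.5+2*(\x-4)*(\x-4)});}
\node at (-3.1,0) {$\omega_j=\lb$};
\end{scope}}
\end{tikzpicture}
\caption{One period of the roads (solid) and gates (dashed), with the two possible pieces of a corridor (shaded). In the final embedding the roads are long and nearly straight, and the gates are short circular arcs.}
\label{fig}
\end{figure}

A word $\omega=(\omega_0,\dots,\omega_{k-1})\in\{+,-\}^k$ determines a corridor $\set{S}_\omega$ in the $k$-fold cover of $\set{Z}$. Its lower wall $b$ follows $R_1$ and its upper wall $a$ follows $G_1$, with these exceptions for each $j$:
\begin{itemize}
\item on $|x-8j-4|\le1/2$, the wall $b$ follows $G_3$ and the wall $a$ follows $R_3$;
\item on $|x-8j|\le\sqrt{3/2}$, the wall $b$ follows $G_2$ if $\omega_j=+$, and the wall $a$ follows $R_2$ if $\omega_j=-$.
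\end{itemize}
Both walls are oriented by increasing $x$. All interior angles lie in $(0,\pi)$, and diffeomorphisms preserve this property. The line $x=8j$ meets $\set{S}_\omega$ in the \emph{window} $1/2\le y\le1$ if $\omega_j=+$, and in the window $-1\le y\le-1/2$ if $\omega_j=-$. Each gate bounds corridors on one side only, which we call its \emph{front}. This is the lower side for $G_1$ and the upper side for $G_2$ and $G_3$.

\begin{lemma}[Realization]\label{lem_real}
There is a constant $r\in(0,1/20]$ with the following property. For every $\varepsilon\in(0,1)$ there are an orientation-preserving embedding of $\set{Z}$ in the plane and a smooth simple closed path $\set{P}_\varepsilon$ such that:
\begin{itemize}
\item[(i)] $\set{P}_\varepsilon$ has $|\kappa|<\varepsilon$ and reach at least $r/2$;
\item[(ii)] its offset curve \eqref{eq_offset} runs through every road in both directions;
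\item[(iii)] every gate is an arc of a circle of radius $1/4$, with its front facing the center;
\item[(iv)] some point of $\set{P}_\varepsilon$ is at distance greater than one from the annulus $\set{Z}_1=\{|y|\le1\}$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Step 1 (an out-and-back curve):} Start with any orientation-preserving embedding of $\set{Z}$. By F3, three disjoint arcs can be moved to collinear segments. So the roads are contained in one smooth embedded arc $J$. Extending $J$ and perturbing it away from the roads, we arrange that its ends lie outside $\{|y|\le2\}$, and that it is transverse to the gates and misses their endpoints.

At each end of $J$, attach a small counterclockwise teardrop loop, tangent to infinite order to a prolongation of $J$. Let $\gamma_1$ be the smooth regular closed curve that runs along $J$, around one loop, back along $J$ and around the other loop. At most two of its branches pass through any point. Where there are two, they are tangent with opposite directions, and each lies weakly to the left of the other.

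\textbf{Step 2 (straighten the gates):} By transversality, the gates have disjoint neighborhoods in $\{|y|<2\}$, missing the loops, with positively oriented coordinates $(X,Y)\in[-2,2]^2$ of the following form. The gate is $\{0\}\times[-1,1]$, its front is the side $X<0$, and $J$ consists of finitely many segments $[-2,2]\times\{Y_i\}$ with $|Y_i|<1$. By F3, a diffeomorphism of the plane makes these coordinates Euclidean. This diffeomorphism and the later ones are applied to the whole configuration, including $\set{Z}$.

Let $d_0\le2$ be the least distance between two segments in the same square, and put $r=d_0/40$. Nothing so far depends on $\varepsilon$.

\textbf{Step 3 (squeeze and dilate):} Let $\beta:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and supported in $(-2,2)$. For $0<\delta<1/10$, put $\ell_\delta=1-(1-\delta)\beta$. Apply a diffeomorphism supported in the squares that equals $(X,Y)\mapsto(X,\ell_\delta(X)Y)$ for $|Y|\le1$. The curvature of the image of $\gamma_1$ is bounded uniformly in $\delta$. Now dilate the plane by $1/(10\delta)$, and call the resulting curve $\gamma_\delta$. Its curvature is $O(\delta)$.

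In Euclidean coordinates centered at a gate, that gate is now $\{0\}\times[-\frac1{10},\frac1{10}]$, and $\gamma_\delta$ is horizontal in $[-1,1]^2$. Apply a diffeomorphism supported in this small square that preserves every horizontal line and bends the gate into the arc $X=\sqrt{1/16-Y^2}-1/4$. It only reparametrizes $\gamma_\delta$, and it establishes (iii).

\textbf{Step 4 (separate the two directions):} Let $\set{P}_\varepsilon$ be the parallel curve at distance $r$ to the right of $\gamma_\delta$. Then (ii) holds by construction. For small $\delta$, so do (iv) and the curvature bound.

It remains to check simplicity and reach. Take any sequence $\delta\to0$ and any sequence of unit discs. After translation and passage to a subsequence, the branches of $\gamma_\delta$ meeting these discs converge in $C^2$ to straight lines. Two branches can remain at bounded distance in only two ways. They may come from the two branches of $\gamma_1$ at a double point. The limit lines are then antiparallel, each weakly to the left of the other. Or they may come from different segments of one square, at abscissas where $\ell_\delta\to0$ and hence $\ell_\delta'\to0$. The limit lines are then parallel and at least $d_0/10=4r$ apart.

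In both cases, the lines are at least $2r$ apart after each is shifted by $r$ to its right. Therefore, for all small $\delta$, the curve $\set{P}_\varepsilon$ is simple and has reach at least $r/2$.
\end{proof}

From now on, $q$ is the offset point for this value of $r$. By Lemma~\ref{lem_offset}, along any solution of \eqref{eq_model} it traces a $C^1$ curve with speed at least $1/2$ and curvature at most $2$ in absolute value.

\subsection{Impossibility of global convergence}
\begin{theorem}[Small curvature does not suffice]\label{thm_neg}
There is an absolute constant $c>0$ such that for every $\varepsilon\in(0,1)$ there is a smooth simple closed path with $|\kappa|<\varepsilon$ and reach at least $c$ that has the following property. For every path-invariant continuous guidance law, there is a set of initial states of topological dimension at least two from which the position $p(t)$ does not converge to the path.
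\end{theorem}
\begin{proof}
Take $\set{P}_\varepsilon$ from Lemma~\ref{lem_real}, and $c=r/2$. Let $\set{S}\subseteq\R^2$ be the corridor of the one-letter word $+$. Let $U_0$ and $U_1$ be the two components of its complement. The states with $q$ in the interior of $\set{S}$ form a connected $3$-manifold $\set{W}$.

\textbf{Step 1 (two ways to leave):} Let $\set{E}_i$ be the set of initial states in $\set{W}$ for which there is a time $t$ with $q(t)\in U_i$ and $q([0,t])\cap\overline{U_{1-i}}=\emptyset$. These two sets are disjoint, and they are open because $\Psi$ is continuous. They are nonempty, since a vehicle that starts close enough to a wall and heads straight at it must cross it. Hence $\set{N}=\set{W}\setminus(\set{E}_0\cup\set{E}_1)$ disconnects $\set{W}$. By F4, it has dimension at least two.

\textbf{Step 2 (touching a wall forces an exit):} Suppose that $q$ starts in the interior of $\set{S}$ and first meets $\partial\set{S}$ at a point of $\partial U_i$. We show that the initial state lies in $\set{E}_i$.

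If $q$ meets a side transversally, it enters $U_i$ at once. The same is true at a corner. There the tangent cone of $\set{S}$ has angle less than $\pi$ and contains $-\dot q$, so it does not contain $\dot q$.

A tangency at an interior point of a gate side is impossible. A curve with $|\kappa|\le2$ tangent to a circle of radius $1/4$ lies outside that circle just before the tangency, whereas $\set{S}$ lies locally inside it.

Finally, suppose that $q$ is tangent to a road side, in either direction. By Lemma~\ref{lem_real}(ii), the state belongs to $\Gamma$. By path invariance, $q$ follows this side to its end. That end is a corner, where $q$ enters $U_i$.

\textbf{Step 3 (trapped trajectories do not converge):} By Step 2, every trajectory starting in $\set{N}$ has $q(t)\in\set{S}\subseteq\set{Z}_1$ for all $t\ge0$. Suppose that $\dist(p(t),\set{P}_\varepsilon)\to0$. The derivative of the signed distance is, up to sign, the sine of the heading error, and is eventually Lipschitz in $t$. By Barbalat's lemma it tends to zero. The nearest point on the path then circulates, in one direction or the other, with speed tending to one. So $p(t)$ comes arbitrarily close to every point of the path. This contradicts Lemma~\ref{lem_real}(iv), because $|p-q|=r<1$.
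\end{proof}

\begin{remark}[The obstruction is not an isotopy invariant]
Any two counterclockwise paths satisfying Assumption~\ref{ass} can be joined through such paths: dilate the first, apply a dilated isotopy, and contract. In particular, $\set{P}_\varepsilon$ can be deformed into a circle through simple closed trajectories of \eqref{eq_model}. No invariant of such deformations, including the homotopy test of \cite{source} and the knot type of $\Gamma$, can therefore decide whether global path following is possible. By Corollary~\ref{cor_reach}, the obstruction disappears when $\set{P}_\varepsilon$ is enlarged by any factor greater than $1/c$.
\end{remark}

\subsection{The existence of chaotic trajectories}
\begin{theorem}[Forced cycles and entropy]\label{thm_chaos}
For each path $\set{P}_\varepsilon$ of Lemma~\ref{lem_real}, there is a constant $C$ such that the following holds for every admissible feedback $u$.
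\begin{itemize}
\item[(i)] For every $k\ge1$, the closed loop has at least $2^k/k$ periodic solutions of period at most $Ck$, distinct up to time shift and different from $\Gamma$.
\item[(ii)] If $u$ is locally Lipschitz, the closed-loop flow has a compact invariant set, disjoint from $\Gamma$, on which its topological entropy is at least $(\log2)/C$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step 1 (one cycle for each word):} Express $v=u/(1-ru)$ in the coordinates $(q,\theta)$. Then $|v|\le2$. By Lemma~\ref{lem_offset}, the curves with curvature $v$ are exactly the offset curves of closed-loop solutions. Pull back $v$ and the Euclidean metric to the $k$-fold cover of the embedded cylinder.

Consider the walls of $\set{S}_\omega$. Their road sides have curvature $v$, because $u$ is admissible. The gate sides of $a$ have curvature $-4$ and those of $b$ have curvature $4$. Proposition~\ref{prop_barrier} yields a closed curve of curvature $v$ that winds once around $\set{S}_\omega$.

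The conditions on a scale are local, and the corridors are assembled from only two pieces. So one scale $\rho$ serves for all $k$ and all $\omega$, and the $\rho$-neighborhood of $\set{S}_\omega$ has area $O(k)$. Since $q$ has speed at least $1/2$, we obtain a periodic solution $\xi_\omega$ that completes this circuit in time at most $Ck$. The constant $C$ is independent of $k$, $\omega$ and $u$. The offset curve of $\xi_\omega$ stays in $\set{Z}_1$, so $\xi_\omega$ differs from $\Gamma$ by Lemma~\ref{lem_real}(iv).

\textbf{Step 2 (counting):} Lift the offset curve of $\xi_\omega$ to the universal cover of $\set{Z}$, inside the lifted corridor. It meets every line $x=8j$, and only in the window prescribed by $\omega_{j\bmod k}$. Two words can thus give the same solution only if they are cyclic shifts of each other. This proves (i).

\textbf{Step 3 (entropy):} Let $\set{I}$ be the set of states whose offset curve stays in $\set{Z}_1$ for all real times. It is compact and invariant, it is disjoint from $\Gamma$, and it contains every $\xi_\omega$. Choose the time origins so that all lifted offset curves start on $x=0$.

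In the universal cover, the window for one sign at $x=8j$ has a positive distance from every corridor with the other sign at that place, uniformly in $j$ and in the word. Let $\omega$ and $\omega'$ differ at some $j\in\{0,\dots,k-1\}$. The first lifted curve visits its window at $x=8j$ by time $Ck$, and the two lifted curves are then at least that distance apart.

On the compact annulus $\set{Z}_1$, the covering is an isometry on discs of a fixed radius. Hence, for a fixed small $d>0$, two planar offset curves that remain within $d$ of each other during $[0,Ck]$ have lifts, starting on $x=0$, that do so too. For $d$ smaller than the distance above, the $2^k$ solutions $\xi_\omega$ are thus pairwise $d$-separated on $[0,Ck]$. The definition of topological entropy by separated sets gives (ii).
\end{proof}

\begin{remark}[Robustness]
Theorem~\ref{thm_chaos} does not assume that $\Gamma$ is stable. It also holds for every smooth path sufficiently close to $\set{P}_\varepsilon$ in $C^2$. Indeed, its proof uses each road in one direction only. The corresponding arcs of the perturbed offset curve are $C^1$-close to the roads and still cross the gates transversally. They therefore bound corridors with the same properties.
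\end{remark}

\section{Conclusions and future work}
For a Dubins vehicle and a smooth simple closed path strictly within its turning limit, the topological obstruction of \cite{source} is absent. We have shown that global convergence is attained by smooth static feedback within the limit if the inner parallel curve at one turning radius is simple, and in particular if the reach exceeds the turning radius. We have also shown that no bound on curvature can replace a clearance condition. There are paths of arbitrarily small curvature for which every path-invariant continuous guidance law has non-path-converging trajectories, and every locally Lipschitz admissible feedback is chaotic. On such paths, a globally convergent design must give up continuity or, as virtual-target methods do, path invariance.

These results do not characterize all paths that can be followed globally. We do not know whether clearance on the outer side alone is sufficient, or whether corridors are the only obstruction. Theorems~\ref{thm_neg} and~\ref{thm_chaos} also leave open whether almost global convergence is possible for every path satisfying Assumption~\ref{ass}.

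\begin{thebibliography}{99}
\bibitem{goncalves} V.~M. Goncalves, L.~C.~A. Pimenta, C.~A. Maia, B.~C.~O. Dutra, and G.~A.~S. Pereira, ``Vector fields for robot navigation along time-varying curves in $n$-dimensions,'' \emph{IEEE Trans. Robot.}, vol.~26, no.~4, pp.~647--659, 2010.
\bibitem{kapitanyuk} Y.~A. Kapitanyuk, A.~V. Proskurnikov, and M.~Cao, ``A guiding vector-field algorithm for path-following control of nonholonomic mobile robots,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~26, no.~4, pp.~1372--1385, 2018.
\bibitem{source} W.~Yao, B.~Lin, B.~D.~O. Anderson, and M.~Cao, ``Topological analysis of vector-field guided path following on manifolds,'' arXiv:2202.03343, 2022.
\bibitem{dubins57} L.~E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{Amer. J. Math.}, vol.~79, pp.~497--516, 1957.
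\bibitem{samson} C.~Samson, ``Control of chained systems: Application to path following and time-varying point-stabilization of mobile robots,'' \emph{IEEE Trans. Autom. Control}, vol.~40, no.~1, 1995.
\bibitem{xue} X.~Xue and S.~Z. Yong, ``Robust tracking of curvature-constrained paths for uncertain Dubins systems,'' arXiv:2605.26043, 2026.
\bibitem{elh08} M.~I. El-Hawwary and M.~Maggiore, ``Global path following for the unicycle and other results,'' in \emph{Proc. American Control Conference}, 2008.
\bibitem{elh11} M.~I. El-Hawwary and M.~Maggiore, ``Case studies on passivity-based stabilization of closed sets,'' \emph{Int. J. Control}, vol.~84, no.~2, pp.~336--350, 2011.
\bibitem{xiaoFT} Z.~Xiao \emph{et al.}, ``Finite-time curvature-constrained vector field for saturation-free motion planning of nonholonomic robots,'' arXiv:2607.17542, 2026.
\bibitem{yaoSF} W.~Yao, H.~G. de~Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, no.~4, 2021.
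\bibitem{xiaoPPS} Z.~Xiao \emph{et al.}, ``Decoupling physical speed from path parameterization in singularity-free guiding vector fields,'' arXiv:2609.19726, 2026.
\bibitem{laghrouche} S.~Laghrouche, Y.~Chitour, M.~Harmouche, and F.~S. Ahmed, ``Path following for a target point attached to a unicycle type vehicle,'' arXiv:1303.5118, 2013.
\bibitem{kvalheim} M.~D. Kvalheim, ``Obstructions to asymptotic stabilization,'' arXiv:2205.07840, 2022.
\bibitem{martio} O.~Martio and J.~V\"ais\"al\"a, ``Quasihyperbolic geodesics in convex domains II,'' \emph{Pure Appl. Math. Q.}, vol.~7, 2011.
\bibitem{jq} V.~Jurdjevic and J.~P. Quinn, ``Controllability and stability,'' \emph{J. Differential Equations}, vol.~28, pp.~381--389, 1978.
\bibitem{conley} C.~C. Conley, \emph{Isolated Invariant Sets and the Morse Index}. Amer. Math. Soc., 1978.
\bibitem{polekhin} I.~Polekhin, ``On topological obstructions to global stabilization of an inverted pendulum,'' arXiv:1704.03698, 2017.
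\bibitem{dubins61} L.~E. Dubins, ``On plane curves with curvature,'' \emph{Pacific J. Math.}, vol.~11, pp.~471--481, 1961.
\bibitem{saldanha} N.~C. Saldanha and P.~Z\"uhlke, ``Components of spaces of curves with constrained curvature on flat surfaces,'' arXiv:1312.1675, 2013.
\bibitem{cil} M.~G. Crandall, H.~Ishii, and P.-L. Lions, ``User's guide to viscosity solutions of second order partial differential equations,'' \emph{Bull. Amer. Math. Soc.}, vol.~27, pp.~1--67, 1992.
\bibitem{aem} L.~Andersson, M.~Eichmair, and J.~Metzger, ``Jang's equation and its applications to marginally trapped surfaces,'' arXiv:1006.4601, 2010.
\bibitem{denvir} J.~Denvir and R.~S. MacKay, ``Consequences of contractible geodesics on surfaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~350, pp.~4553--4568, 1998.
\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\bibitem{petersen} P.~Petersen, \emph{Riemannian Geometry}, 3rd~ed. Springer, 2016.
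\bibitem{newman} M.~H.~A. Newman, \emph{Elements of the Topology of Plane Sets of Points}, 2nd~ed. Cambridge Univ. Press, 1951.
\bibitem{hirsch} M.~W. Hirsch, \emph{Differential Topology}. Springer, 1976.
\bibitem{hw} W.~Hurewicz and H.~Wallman, \emph{Dimension Theory}. Princeton Univ. Press, 1941.
\end{thebibliography}
\end{document}
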